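\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SIF}{\textnormal{\textsc{SIF}}\xspace}
\newcommand{\FirstSpike}{\textnormal{\textsc{FirstSpike}}\xspace}
\newcommand{\Grade}{\textnormal{\textsc{Grade}}\xspace}
\newcommand{\Nodes}{\mathcal V}
\newcommand{\Ex}{\mathcal E}
\newcommand{\echo}{\mathsf{echo}}
\newcommand{\vote}{\mathsf{vote}}
\newcommand{\val}{\mathsf{val}}
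\newcommand{\done}{\mathsf{done}}
\setlist[enumerate]{leftmargin=*,topsep=4pt,itemsep=2pt}
\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{The Memory Cost of Byzantine Approximate Agreement over a Floodable Event Interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Byzantine sender can repeat itself, so agreement protocols keep one record per sender and count each label once. We determine how much of this memory is necessary. In our model, \(n\ge3f+1\) nodes exchange sender-labeled events without cryptography. Each node consumes events one at a time in an adversarial order, and up to \(f\ge1\) nodes may equivocate and flood without a rate limit. For deterministic asynchronous approximate agreement on \(\{0,1/K,\ldots,1\}\), \(K\ge2\), the optimal memory is
\[
  \Theta\!\left(f^2/n+\log(f+1)+\log K\right)
\]
bits per node. The lower bound applies to each single node, even if the others have unlimited memory, payloads are unlimited, and the protocol runs forever. Its \(f\)-dependent terms also hold for binary consensus, and for private-coin protocols with error below \(1/3\) against an adaptive full-information adversary.

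Synchrony lets time replace memory, but only at a price. A deterministic protocol with \(R\) synchronous slots and \(S\) bits at some node needs \(RS=\Omega(f/\log(n/f))\). For \(n=O(f)\), fixed \(K\), and \(S\) above a logarithmic threshold, the optimal number of slots is \(\Theta(1+f/S)\). In the same regime, a one-spike-per-epoch interface with decoding radius \(\rho<1/2\) needs \(\Theta(1+\rho f/S)\) epochs, provided adversarial delay dominates its timing error and guards occupy at most half of an epoch.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Byzantine protocols act when enough \emph{distinct} senders support a value. The usual models supply this distinctness at no cost. They hand each receiver a vector with one entry per sender, or they let it store everything it has heard. A small device on an event fabric has neither option. It sees one labeled event at a time, and a faulty label may occur in the stream arbitrarily often.

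Ferdowsi, DehghanChenary, Tierney, and Aral~\cite{Ferdowsi2026} made this gap explicit for neuromorphic tiles. They asked what an event interface must provide before Byzantine approximate agreement can run above it. They showed that one repeating sender breaks the trimmed mean of raw events. Their Spike-time Interface for Faults, or \SIF, therefore keeps an admission record for every label and accepts only the first event from that label in each epoch. This \FirstSpike rule needs linear memory at every tile and quadratic memory in the system.

Their counterexample concerns one aggregation rule. It leaves open whether a different protocol could avoid the records. There are many candidates. A receiver could sketch the stream, ask for retransmissions, or store its records at other nodes. Those nodes could also identify the faulty labels and guide the receiver around them. We ask how much memory a node needs when every such protocol is allowed.

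\begin{example}[Counting distinct labels without records]
\label{ex:chain}
A receiver stores a counter and the last label that it counted. It counts a supporting event only if the new label is larger. This takes \(O(\log n)\) bits, and a count of \(f+1\) proves that a correct supporter exists. However, one early event from label \(n\) stalls the count. A reset command removes the stall, but faulty senders can then reset the counter forever. Requiring \(f+1\) supporters for a reset brings back the original problem.
\end{example}

The example suggests that \(\Omega(f)\) bits are always necessary. That conclusion is false.

\begin{observation}[Redundancy can replace memory]
\label{obs:groups}
Let \(n\ge(f+1)^2\), and fix \(f+1\) disjoint groups of \(f+1\) labels. A receiver polls one group at a time and advances when some member confirms a given statement. If all correct nodes confirm it, the receiver finishes. If the receiver finishes, it has heard \(f+1\) distinct labels. It stores only the group index.
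\end{observation}

The observation does not yet give agreement, because two receivers may finish with disjoint sets of supporters. It does show that the answer must depend on both \(f\) and \(n\), and that a lower bound must account for interaction.

\bigskip
\noindent
We establish three results for \(n\ge3f+1\) and \(f\ge1\). They concern the information-theoretic model of Section~\ref{sec:model}, in which every buffer controlled by a receiver counts as memory.

\begin{enumerate}
\item \textbf{An isolation theorem.} Suppose an asynchronous node has at most \(f^2/(12n)\) bits. An adaptive adversary that sees its state and controls \(f\) flooding senders can undo every event that the correct nodes ever send to it. Every such event is delivered, yet the node keeps returning to one state chosen before it heard from any correct node. This rules out approximate agreement, binary consensus, and reliable broadcast. At \(n=3f+1\), a constant number of bits per sender label is therefore necessary.

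\item \textbf{A matching protocol.} We give a deterministic asynchronous protocol for inputs on a grid of spacing \(1/K\). It has exact validity and uses \(O(f^2/n+\log(f+1)+\log K)\) bits at every node. This is optimal up to an absolute constant for all \(n\), \(f\), and \(K\ge2\). In particular, memory logarithmic in \(n\) and \(K\) suffices for \(f=O(\sqrt{n\log n})\).

\item \textbf{The value of pacing.} A deterministic protocol with \(R\) synchronous slots and \(S\) bits at some node satisfies \(RS=\Omega(f/\log(n/f))\). The bound \(RS=\Omega(f/\log n)\) remains true when a receiver gets only \(O(n)\) events per slot. For \(n=O(f)\), fixed \(K\), and memory above a logarithmic threshold, we match the first bound. We then translate it into the optimal epoch count for \SIF under the timing conditions of Corollary~\ref{cor:sif}.
\end{enumerate}

\noindent
The main tool is a statement about arbitrary finite directed graphs with labeled edges. It is independent of payloads, of the task, and of the length of an execution.

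\medskip
\noindent
\emph{Paper organization.} Section~\ref{sec:related} reviews earlier results, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:lower} proves the isolation theorem. Section~\ref{sec:protocol} gives the matching protocol. Section~\ref{sec:paced} treats paced systems and spike timing. Section~\ref{sec:discussion} states the scope of the results.

\section{Related work}
\label{sec:related}

\subsection{Byzantine approximate agreement}

Dolev et al.\ introduced approximate agreement~\cite{Dolev1986}, and Abraham, Amit, and Dolev attained \(n\ge3f+1\) asynchronously~\cite{AAD2004}. Mizrahi Erbes and Wattenhofer obtained quadratic communication by repeated bisection with graded consensus~\cite{MW2024}. Our outer loop is a version of their reduction. Our subroutine for small \(n/f\) combines standard echo and vote rules for crusader agreement~\cite{Dolev1982,MMR2015,ABY2022} with Bracha-style termination~\cite{Bracha1987,MW2024}. These asynchronous protocols maintain sets of senders.

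For large \(n/f\), we first align most nodes through an expander and then inform the rest. That plan is due to work on almost-everywhere agreement~\cite{DPPU1988,KingSaia2009}. Our addition is an asynchronous implementation that withstands flooding within the optimal memory.

\subsection{Resource bounds for Byzantine protocols}

The classical lower bounds concern rounds~\cite{FischerLynch1982} and messages~\cite{DolevReischuk1985}. Holtby, Kapron, and King restrict the number of nodes that a processor may address and listen to in a synchronous round~\cite{HKK2008}. Our receiver may listen to everyone and compress what it hears arbitrarily.

Several protocols economize on memory. Information Theoretic HotStuff uses a constant number of persistent words and a linear number of transient words~\cite{AbrahamStern2020}. Dolev and Hoch achieve constant space on certain synchronous bounded-degree networks with locally bounded faults~\cite{DolevHoch2008}. State bounds for synchronous counting charge for the state kept between rounds and provide the received vector for free~\cite{LRS2017}. Fanti et al.\ relate memory to communication for consensus without Byzantine nodes~\cite{Fanti2019}. We know of no earlier linear memory lower bound for constant-precision Byzantine agreement in a complete message-passing network.

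\subsection{Streaming lower bounds}

Deterministic estimation of the number of distinct stream elements needs large memory~\cite{AMS1999,ChakrabartiKale2016}. The closest quantitative precedents are the subset-avoidance bound of Chakrabarti, Ghosh, and Stoeckl~\cite{CGS2022} and Stoeckl's bounds for finding an item of \([n]\) that is missing from a stream of length \(r\)~\cite{Stoeckl2023}. The latter include \(\Omega(r^2/n)\) for adversarially robust algorithms and \(\Omega(r/(1+\log(n/r)))\) for deterministic ones. Our use of random hitting sets and of a repeatedly halved label universe has the same form as those arguments. Lemma~\ref{lem:forge} is a cut-and-paste argument in the spirit of~\cite{ChakrabartiKale2016}.

These results do not directly apply to agreement. Our adversary cannot choose, duplicate, or omit correct events. The correct senders may also react to the receiver for an unlimited time. Observation~\ref{obs:groups} shows that this help can reduce the cost of certifying distinct labels to logarithmic memory. Theorem~\ref{thm:absorption} supplies the missing step by finding one fault set that cancels correct events indefinitely.

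\section{The bounded-memory event model and agreement task}
\label{sec:model}

\subsection{Nodes, events, and memory}

The node set is \(\Nodes=\{1,\ldots,n\}\). Throughout, \(f\ge1\), \(n\ge3f+1\), and \(\log\) has base two. An event consists of an unforgeable sender label and a payload. Every node can send events to every other node, but not to itself.

A correct node is a state machine. Its input determines its initial state, and its state determines its output, which is a real number or \(\bot\). In one step, it consumes one delivered event or takes an \emph{idle step}. It then changes state and emits finitely many events. It cannot postpone a delivery except by recording the event in its state. For an integer \(S\ge1\), a node \emph{has \(S\) bits} if it has at most \(2^S\) states. The transition rule is arbitrary and may depend on the node. In a randomized protocol, it may use fresh private coins.

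At most \(f\) nodes are Byzantine. They may send arbitrary payloads under their own labels, in any finite quantity between two other deliveries. The adversary sees all states but not future coins. A \emph{static} adversary fixes the Byzantine set in advance. An \emph{adaptive} adversary may enlarge it during the execution. The two are equivalent for deterministic protocols.

\subsection{Asynchronous and paced executions}

In an \emph{asynchronous} execution, the adversary schedules all steps. Every correct node takes infinitely many idle steps, and every event between correct nodes is delivered exactly once.

A \emph{paced} execution consists of \(R\) slots and has no idle steps. At the start of a slot, each correct node sends at most one event to each other node. These events are delivered within the slot. The adversary chooses their order and inserts Byzantine events. Each node makes one further transition at the end of the slot. All rules may depend on the slot number, which is not charged to memory.

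\subsection{The tasks}

\begin{definition}[Approximate agreement with precision \(1/K\)]
\label{def:agreement}
Let \(K\ge2\) be an integer. Inputs and outputs belong to \(\{0,1/K,\ldots,1\}\). Every correct node must irrevocably output a value in the interval spanned by the correct inputs. Correct outputs must differ by at most \(1/K\).
\end{definition}

The \(f\)-dependent lower bounds hold for a weaker task. It permits revisable outputs and some drift outside the input interval.

\begin{definition}[Coarse agreement]
\label{def:coarse}
Inputs belong to \(\{0,1\}\). From some time on, all correct outputs must be real numbers that differ by at most \(1/2\) and lie at distance less than \(1/4\) from the interval spanned by the correct inputs.
\end{definition}

In a paced execution, the requirements apply after slot \(R\). Both Definition~\ref{def:agreement} and binary consensus imply coarse agreement.

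\section{Isolating a receiver with small memory}
\label{sec:lower}

Fix a node \(v\) with state set \(Q\), where \(N=|Q|\le2^S\). We first find a state and a small label set that can cancel the effect of almost every other label. We then corrupt that set and the exceptional labels.

\subsection{Absorbing labels}

The \emph{state graph} of \(v\) has vertex set \(Q\). It has an edge \(s\to s'\) labeled \(j\) if some event from \(j\) takes \(s\) to \(s'\) with positive probability. Idle steps give unlabeled edges in the same way.

For a label set \(F\), an \emph{\(F\)-path} uses only unlabeled edges and edges labeled in \(F\). An \emph{\(F\)-class} is a nonempty set of states that no \(F\)-path leaves and in which every state has an \(F\)-path to every other. Thus the \(F\)-classes are the terminal strongly connected components of a finite graph. They are pairwise disjoint, and every state has an \(F\)-path to one of them.

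\begin{definition}[Absorption]
The pair \((q,F)\) \emph{absorbs} label \(j\) if every state reachable from \(q\) by an \((F\cup\{j\})\)-path has an \(F\)-path back to \(q\).
\end{definition}

For a label sequence \(J=(j_1,\ldots,j_k)\), write \(F_i=\{j_1,\ldots,j_i\}\) and \(F_0=\varnothing\).

\begin{lemma}[Few labels escape their predecessors]
\label{lem:halving}
For every sequence \(J\), every \(F_k\)-class contains a state \(q\) such that \((q,F_{i-1})\) absorbs \(j_i\) for all but at most \(\log N\) indices \(i\).
\end{lemma}

\begin{proof}
Let \(C_k\) be the given class. We proceed backwards. No \(F_{i-1}\)-path leaves the \(F_i\)-class \(C_i\), so \(C_i\) contains at least one \(F_{i-1}\)-class. Let \(C_{i-1}\) be a smallest one. Choose any \(q\in C_0\). Then \(q\) belongs to every \(C_i\).

If \(C_i\) contains two or more \(F_{i-1}\)-classes, then \(|C_{i-1}|\le|C_i|/2\). This occurs for at most \(\log N\) indices. For any other index, every state of \(C_i\) has an \(F_{i-1}\)-path to the unique class \(C_{i-1}\), and hence to \(q\). Every \(F_i\)-path from \(q\) stays in \(C_i\). Therefore \((q,F_{i-1})\) absorbs \(j_i\).
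\end{proof}

The state in Lemma~\ref{lem:halving} depends on the whole sequence, so it might absorb only the labels that happen to come next. However, a state carries only \(S\) bits about a random sequence. The next theorem uses this fact to pass from the sampled labels to almost all labels.

\begin{theorem}[Absorption bound]
\label{thm:absorption}
Let \(U\) be a nonempty label set, and let \(J\) consist of \(k\ge1\) independent uniform samples from \(U\). There is a function \(\xi(J)\ge0\) with
\begin{equation}
  \mathbb E\,\xi(J)\le\frac{3|U|S}{k}
  \label{eq:xi}
\end{equation}
and the following property. Every \(F_k\)-class contains a state \(q\) such that, for some \(F\subseteq F_k\), the pair \((q,F)\) absorbs all but at most \(\xi(J)\) labels of \(U\).
\end{theorem}

\begin{proof}
For each \(q\in Q\), let \(X_i(q)\) be the set of labels in \(U\) not absorbed by \((q,F_{i-1})\). Put \(p_i(q)=|X_i(q)|/|U|\), and let \(h(q)\) count the indices with \(j_i\in X_i(q)\). Define
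\[
  Z(J)=\sum_{q\in Q}2^{-h(q)}
  \exp\!\left(\frac12\sum_{i=1}^kp_i(q)\right).
\]
For fixed \(q\), the set \(X_i(q)\) is determined by \(j_1,\ldots,j_{i-1}\). Hence
\[
  \mathbb E\!\left[2^{-\mathbf 1[j_i\in X_i(q)]}e^{p_i(q)/2}
  \,\middle|\,j_1,\ldots,j_{i-1}\right]
  =\left(1-\frac{p_i(q)}2\right)e^{p_i(q)/2}\le1.
\]
Each summand of \(Z\) therefore has expectation at most one, and \(\mathbb EZ\le N\).

Now fix \(J\) and an \(F_k\)-class. The state \(q\) from Lemma~\ref{lem:halving} has \(2^{-h(q)}\ge1/N\). Its summand is at most \(Z(J)\), so \(\sum_ip_i(q)\le2\ln(NZ(J))\). Some index \(i\) thus satisfies
\[
  |X_i(q)|\le\xi(J):=\frac{2|U|}{k}\ln(NZ(J)).
\]
Take \(F=F_{i-1}\). Jensen's inequality gives \(\mathbb E\xi\le4|U|\ln N/k\le3|U|S/k\).
\end{proof}

\subsection{The isolation attack}

We call \(v\) \emph{small} if
\begin{equation}
  12nS\le f^2
  \qquad\text{or}\qquad
  2^S\le f+1.
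  \label{eq:small}
\end{equation}

\begin{lemma}[Trap states]
\label{lem:traps}
If \(v\) is small, there are a label set \(A\) and a set \(Q^*\subseteq Q\) with the following properties. Every state has an \(A\)-path to \(Q^*\). For each \(q\in Q^*\), there are sets
\[
  F(q)\subseteq A\subseteq B(q)\subseteq\Nodes\setminus\{v\},
  \qquad |B(q)|\le f,
\]
such that \((q,F(q))\) absorbs every sender label outside \(B(q)\).
\end{lemma}

\begin{proof}
Let \(U=\Nodes\setminus\{v\}\). Suppose first that \(12nS\le f^2\). Apply Theorem~\ref{thm:absorption} with \(k=\lceil f/2\rceil\), and fix a sequence with \(\xi(J)\le3nS/k\le f/2\). Put \(A=F_k\). From each \(A\)-class, place the state \(q\) given by the theorem in \(Q^*\), and let \(F(q)\) be its associated set. Form \(B(q)\) by adding the unabsorbed labels to \(A\). Then \(|B(q)|\le\lceil f/2\rceil+\lfloor f/2\rfloor=f\).

Now suppose that \(N\le f+1\). Let \(Q^*\) contain one state from each \(U\)-class. For each other state, select the first edge of a shortest path to \(Q^*\). Let \(A\) be the set of labels on the selected edges, so \(|A|\le N-1\le f\). Every state has an \(A\)-path to \(Q^*\). Inside a \(U\)-class, this path ends at the representative of that class. Thus \(F(q)=B(q)=A\) has the required properties.
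\end{proof}

Suppose no \(F\)-path leaves a set of states, and every state in that set has an \(F\)-path to a target. An adversary that controls \(F\) can then \emph{steer} \(v\) from this set to the target. It repeatedly attempts the first edge of a shortest such path, by sending an event or scheduling an idle step. A deterministic receiver arrives within \(N-1\) steps. A randomized receiver arrives with probability one, because every block of \(N\) attempts succeeds with probability bounded away from zero.

\begin{theorem}[Isolation]
\label{thm:isolation}
Let \(v\) be small. With probability one, an adaptive adversary produces an asynchronous execution with at most \(f\) Byzantine nodes and the following properties.
\begin{enumerate}
\item Node \(v\) reaches a state \(q\in Q^*\) before any other node executes a step of the protocol.
\item Node \(v\) returns to \(q\) infinitely often, and in particular after each correct event, whatever the other nodes send.
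\item The Byzantine set is \(B(q)\). Its members follow the protocol except on their links into \(v\).
\end{enumerate}
\end{theorem}

\begin{proof}
The adversary corrupts \(A\) and steers \(v\) to some \(q\in Q^*\). It then corrupts the rest of \(B(q)\) and starts a cyclic schedule. In each cycle, every node takes an idle step and every nonempty link delivers its oldest event. Nodes in \(B(q)\) run the correct code, but the events that this code addresses to \(v\) are dropped.

After each scheduled step of \(v\), the adversary uses \(F(q)\) to steer \(v\) back to \(q\). This is possible after an event from \(j\notin B(q)\), because \((q,F(q))\) absorbs \(j\). It is also possible after an idle step. Indeed, some label \(j\) is absorbed because \(n-1>f\), and an unlabeled edge is an \((F(q)\cup\{j\})\)-path.

With probability one, all steering phases end. Every cycle is then completed, so all events between correct nodes are delivered.
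\end{proof}

The attack respects first-in first-out order on every correct link. It makes no assumption about the other nodes.

\begin{theorem}[Memory lower bound]
\label{thm:lower}
Suppose one node of an asynchronous protocol is small and has \(S\) bits. Then, for some inputs, the protocol violates coarse agreement with probability at least \(1/3\) against an adaptive adversary. Against a static adversary, its worst-case failure probability is at least \(2^{-S}/3\).
\end{theorem}

\begin{proof}
Let \(v\) be the small node. Consider three executions that use the same coins.

In \(\Ex^0\), every node has input zero, and the adversary isolates \(v\).

In \(\Ex^*\), node \(v\) has input zero and every other node has input one. The adversary again isolates \(v\).

In \(\Ex^1\), only \(v\) is Byzantine, and all other nodes have input one. Node \(v\) simulates its own behavior in \(\Ex^*\), including the attack. The other nodes are scheduled as in \(\Ex^*\).

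The state \(q\) is reached before any other input has an effect, so it is the same in all three executions. If \(\Ex^0\) satisfies coarse agreement, the output in state \(q\) is a number below \(1/4\). If \(\Ex^1\) satisfies coarse agreement, every node other than \(v\) eventually keeps its output above \(3/4\). At least one of these nodes is correct in \(\Ex^*\) and has the same history there. Since \(v\) visits \(q\) infinitely often, \(\Ex^*\) then violates coarse agreement.

Thus, with probability one, at least one execution fails. One of the three has failure probability at least \(1/3\).

For a static adversary, fix a state \(q^*\) that the first phase selects with probability at least \(2^{-S}\). Corrupt \(B(q^*)\) from the start in \(\Ex^0\) and \(\Ex^*\), and stop steering if another state is selected. The preceding argument applies whenever \(q=q^*\). The three failure probabilities therefore sum to at least \(2^{-S}\).
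\end{proof}

In particular, every node needs \(S>f^2/(12n)\) and \(S\ge\log(f+2)\) if the protocol is correct with probability one. At \(n=3f+1\), the first bound gives \(S>f/48\).

\begin{remark}[Reliable broadcast]
The same two bounds hold for every node \(v\) other than the source in deterministic reliable broadcast of one bit. Give the source input \(b\) and isolate \(v\). The other correct nodes cannot exclude that \(v\) is the only fault, so they output \(b\). Totality and consistency force \(v\) to output \(b\). Yet \(v\) returns to the same state for both values of \(b\).
\end{remark}

\section{A memory-optimal protocol}
\label{sec:protocol}

The protocol makes successive calls to binary crusader agreement, which we denote by \Grade. Each node enters an instance with a bit, possibly later than other nodes. If all correct nodes enter, each must return a value in \(\{0,1/2,1\}\). Correct return values must differ by at most \(1/2\). They must equal the common input if the correct inputs are unanimous.

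A node cannot simply forget a finished instance, because slower nodes may still need it. We implement \Grade so that a finished instance occupies only \(O(1)\) bits. The remaining \emph{working memory} is reused by the next instance.

Nodes communicate by raising \emph{flags}. Each instance has a constant number of flags, tagged with the instance number. A raised flag is sent to all other nodes and stays raised. Whenever a node begins to wait for a new collection of flags, it sends a request to all other nodes. A request is answered with all flags raised so far. Nodes read their own flags directly.

A waiting correct node therefore eventually sees every relevant flag that a correct node raises. It can discard all flags for which it is not currently waiting. Each correct node issues finitely many requests, so the traffic between correct nodes is finite.

\subsection{Linear working memory at optimal resilience}

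\begin{lemma}[Grading with sender records]
\label{lem:dense}
For \(n\ge3f+1\), \Grade can be implemented with \(O(n)\) bits of working memory and \(O(1)\) retained bits.
\end{lemma}

\begin{proof}
A node records which senders have shown each flag. All counts below refer to distinct senders. It applies every enabled rule among the first four before it applies the fifth.
\begin{enumerate}
\item Raise \(\echo_b\) if the input is \(b\), or on seeing \(f+1\) flags \(\echo_b\).
\item On seeing \(2f+1\) flags \(\echo_b\), raise \(\vote_b\) unless a vote has already been raised.
\item Raise \(\val_b\) on seeing \(n-f\) flags \(\vote_b\). Raise \(\val_{1/2}\) on seeing \(f+1\) flags \(\echo_0\) and \(f+1\) flags \(\echo_1\).
\item Raise \(\done\) on seeing \(2f+1\) flags \(\val_y\) for one \(y\), or \(f+1\) flags \(\done\).
\item On seeing \(2f+1\) flags \(\done\) and \(f+1\) flags \(\val_y\), return \(y\). Erase the records and keep only the node's own flags.
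\end{enumerate}

The first correct node to raise \(\echo_b\) has input \(b\). Hence a correct \(\val_b\) implies a correct input \(b\), and a correct \(\val_{1/2}\) implies that both inputs occur. Correct flags \(\val_0\) and \(\val_1\) cannot coexist, because two sets of \(n-f\) voters share a correct node. Every returned value has a correct \(\val\) flag. This proves both safety properties.

Suppose no correct node returns. Some bit is the input of \(f+1\) correct nodes, so all correct nodes echo it and all cast a vote. If they all vote for \(b\), they all raise \(\val_b\). Otherwise each bit has \(f+1\) correct echoes, and they all raise \(\val_{1/2}\). In both cases they all raise \(\done\) and return, a contradiction.

So some correct node returns, and \(f+1\) correct nodes raise \(\done\). Every correct node then raises \(\done\), since those that return do so before returning. The first correct \(\done\) was caused by \(2f+1\) flags \(\val_y\), of which \(f+1\) are correct. The last rule is therefore eventually enabled at every correct node that has not returned.
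\end{proof}

\subsection{Sublinear working memory with spare nodes}

Assume \(n\ge200f\), and define
\begin{equation}
  m=25\lceil\sqrt f\,\rceil^2,
  \qquad
  \ell=\min\{\lfloor n/m\rfloor-1,\,19f\},
  \qquad
  w=\lceil19f/\ell\rceil.
  \label{eq:parameters}
\end{equation}
Then \(25f\le m\le100f\), \(\ell\ge1\), and \(w\le m\). Fix disjoint \emph{layers} \(V_0,\ldots,V_\ell\) of \(m\) nodes each. Divide each layer into \(w\) \emph{buckets} whose sizes differ by at most one.

For every square \(m\), there is an explicit \(8\)-regular multigraph on \(m\) vertices whose nontrivial eigenvalues have absolute value at most \(5\sqrt2\); see~\cite{GabberGalil1981} and~\cite[Theorem~8.2]{HLW2006}. A fixed power of this graph has constant degree and normalized nontrivial eigenvalues of absolute value at most \(1/500\). Let \(a_u(P)\) be the fraction of neighbors of \(u\) in a set \(P\), counted with multiplicity. The eigenvalue bound gives \(\sum_u(a_u(P)-|P|/m)^2\le|P|/500^2\). Hence
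\begin{equation}
  \left|\left\{u:\bigl|a_u(P)-|P|/m\bigr|>1/25\right\}\right|
  \le |P|/400.
  \label{eq:sampler}
\end{equation}
Identify each layer with the vertex set of this graph. The neighbors of a node in \(V_t\), \(t\ge1\), are taken in \(V_{t-1}\).

Each layer node has a \emph{relay duty}. It raises at most one of three flags, named \(0\), \(1/2\), and \(1\), as soon as a condition below permits it.
\begin{enumerate}
\item A node in \(V_0\) raises its input.
\item A node in \(V_1\) raises \(b\in\{0,1\}\) if at least \(2/3\) of its neighbors have shown \(b\). It raises \(1/2\) if each of the two bits has been shown by at least \(1/4\) of them.
\item A node in a later layer raises a value shown by at least \(1/4\) of its neighbors.
\end{enumerate}
This duty takes \(O(1)\) bits and continues after the node returns.

Every node also runs a \emph{reader}, which visits \(V_1,\ldots,V_\ell\) in order. For the current layer, it keeps one bit per bucket and value, recording whether some member of that bucket has shown that value. When a value has been seen in at least \(w/3\) buckets, the reader adds one to the tally of that value, clears these bits, and advances. After the last layer, the node returns a value with the largest tally.

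\begin{lemma}[Grading with bucket records]
\label{lem:sparse}
For \(n\ge200f\), this construction implements \Grade with \(O(f^2/n+\log(f+1))\) bits of working memory and \(O(1)\) retained bits.
\end{lemma}

\begin{proof}
Fix an execution in which all correct nodes enter. Let \(P\) be the set of correct nodes in \(V_0\) with input one, and let \(P'\) be the set of Byzantine nodes in \(V_0\).

Call a node of \(V_1\) \emph{bad} if it is Byzantine or lies in the exceptional set of Equation~\eqref{eq:sampler} for \(P\) or \(P'\). Call a node of a later layer bad if it is Byzantine or at least \(1/4\) of its neighbors are bad. The other nodes of \(V_1,\ldots,V_\ell\) are \emph{good}.

Let \(z_t\) and \(f_t\) count the bad and Byzantine nodes in \(V_t\). Since \(|P|+|P'|\le m\), we have \(z_1\le f_1+f/4\). If \(z_t\le2f\), then \(z_t/m+1/25<1/4\), and Equation~\eqref{eq:sampler} gives
\[
  z_{t+1}\le f_{t+1}+z_t/400\le2f.
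\]
This holds for all \(t\) by induction. Summing gives \(\sum_tz_t\le5f/4+\sum_tz_t/400\). There are thus fewer than \(2f\) bad nodes in total.

Consider a good node \(u\in V_1\). Its Byzantine neighbor fraction is at most \(2/25<1/12\). More than \(2/3+1/4\) of its neighbors are correct and eventually show a bit, so \(u\) raises a flag. If the correct inputs are unanimous, that flag is the common input. If \(u\) raises one, then \(a_u(P)>7/12\), so \(|P|/m>1/2\). If it raises zero, then \(a_u(P)<5/12\), so \(|P|/m<1/2\). The set \(Y\) of values raised by good nodes of \(V_1\) is therefore a legal set of return values for \Grade. In particular, \(|Y|\le2\).

By induction over the layers, every good node raises a value in \(Y\). It cannot raise another value, because fewer than \(1/4\) of its neighbors are bad. It does raise a flag, because more than \(3/8\) of its neighbors eventually show one value of \(Y\).

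Each bucket has at least \(m/(2w)\) members. At most \(4w/25\) buckets of a layer consist entirely of bad nodes. Some value of \(Y\) is thus eventually seen in at least \(21w/50>w/3\) buckets, and every correct reader finishes. Its return value won at least \(\ell/3\) layers. That value was shown by at least \(\ell w/9>2f\) distinct nodes. One of them is good, so the value belongs to \(Y\).

The reader uses \(3w+O(\log(\ell+1))\) bits. Since \(\lfloor x\rfloor-1\ge x/3\) for \(x\ge2\), we have \(w\le1+57fm/n=O(1+f^2/n)\). Finally, \(\ell\le19f\).
\end{proof}

\subsection{From grades to arbitrary precision}

Multiply all inputs by \(K\), and let \(\bar K\) be the least power of two with \(\bar K\ge K\). Algorithm~\ref{alg:fold} repeatedly folds the integer range at its center and then undoes the folds. It follows the bisection of~\cite{MW2024}. Folding allows each level to be stored as one sign.

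\begin{algorithm}[h]
\caption{Approximate agreement with integer input \(x\in\{0,\ldots,K\}\)}
\label{alg:fold}
\begin{algorithmic}[1]
\For{\(c=\bar K/2,\bar K/4,\ldots,1\)}
  \State \(a\gets\Grade(\mathbf 1[x>c])\)
  \State \(a_1\gets\Grade(\mathbf 1[a\ge1/2])\)
  \State \(a_2\gets\Grade(\mathbf 1[a=1])\)
  \State \(\gamma\gets2(a_1+a_2)-2\) and \(\sigma_c\gets\operatorname{sgn}\gamma\)
  \State \(x\gets\max\{0,\sigma_c(x-c)\}\) if \(|\gamma|=2\), and \(x\gets0\) otherwise
\EndFor
\For{\(c=1,2,4,\ldots,\bar K/2\)}
  \State \(x\gets c+\sigma_cx\)
\EndFor
\State Output \(x/K\)
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Folding]
\label{lem:fold}
Algorithm~\ref{alg:fold} achieves approximate agreement with precision \(1/K\). It makes \(3\lceil\log K\rceil\) successive calls to \Grade and uses \(O(\log K)\) further bits.
\end{lemma}

\begin{proof}
By induction, all correct nodes enter and finish every call. At level \(c\), a value \(x\in\{0,\ldots,2c\}\) is folded to some \(x'\in\{0,\ldots,c\}\). The correct values of \(a\) lie in \(\{0,1/2\}\) or in \(\{1/2,1\}\). One of the next two calls thus has unanimous inputs, and the correct values of \(\gamma\) differ by at most one.

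We show, from the last level to the first, that the unfolded correct values differ by at most one and lie in the interval \(I\) spanned by the correct values that entered the level. After the last fold, all values lie in \(\{0,1\}\). This starts the induction.

If the bits \(\mathbf 1[x>c]\) are unanimous, all correct nodes have the same \(\gamma=\pm2\), and \(c+\sigma_cx'=x\). The claim follows from the next level.

Otherwise \(c\in I\). If no correct node has \(|\gamma|=2\), all fold to zero. They all get zero back and unfold to \(c\). If some correct node has \(|\gamma|=2\), all have the same nonzero sign. The common isometry \(x'\mapsto c+\sigma_cx'\) sends each folded value to \(x\) or \(c\), and both belong to \(I\). The claim again follows from the next level.

A node stores \(x\), a position in the loop, a constant number of grades, and one sign per level.
\end{proof}

\begin{theorem}[Optimal memory]
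\label{thm:main}
Let \(f\ge1\), \(n\ge3f+1\), and \(K\ge2\). Deterministic asynchronous approximate agreement with precision \(1/K\) can be solved with
\[
  O\!\left(f^2/n+\log(f+1)+\log K\right)
\]
bits at every node. In every such protocol, every node has at least
\[
  \max\left\{f^2/(12n),\ \log(f+2),\ \log(K+1)\right\}
\]
bits.
\end{theorem}

\begin{proof}
For the upper bound, combine Lemma~\ref{lem:fold} with Lemma~\ref{lem:sparse} if \(n\ge200f\). Otherwise use Lemma~\ref{lem:dense} and note that \(n=O(f^2/n)\). Only one instance holds working memory at a time. The finished instances retain \(O(\log K)\) bits in total.

The first two lower bounds follow from Theorem~\ref{thm:lower}. Unanimous inputs force each node to have \(K+1\) different outputs, which gives the third.
\end{proof}

\section{Pacing, memory, and timing precision}
\label{sec:paced}

A slot boundary is a signal that Byzantine nodes cannot cancel. It lets a receiver stop waiting for a block of senders and reuse their records. This section shows that such reuse is essentially the best possible use of pacing when \(n=O(f)\). All protocols in this section are deterministic.

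\subsection{A time--memory tradeoff}

\begin{theorem}[Paced lower bound]
\label{thm:paced}
If a protocol achieves coarse agreement in \(R\ge1\) slots and some node has \(S\) bits, then
\[
  RS>\frac{f}{36\log(n/f)}.
\]
\end{theorem}

\begin{proof}
Let \(v\) be that node. Each slot \(r\) has its own state graph. Apply Theorem~\ref{thm:absorption} to all of them with \(U=\Nodes\setminus\{v\}\), \(k=\lceil f/2\rceil\), and one common sequence \(J\). By linearity of expectation, we can fix \(J\) so that the resulting values satisfy \(\sum_r\xi_r\le6RSn/f\). Corrupt the labels of \(J\).

In slot \(r\), steer \(v\) into an \(F_k\)-class and then to the state \(q\) supplied by the theorem. Deliver the events of the absorbed correct labels one at a time, returning to \(q\) after each. A set \(U'\) of at most \(\xi_r\) labels remains.

While \(|U'|>6S\), apply Theorem~\ref{thm:absorption} to \(U'\) with \(6S\) samples. Fix a sequence with \(\xi\le|U'|/2\) and corrupt its labels. Steer \(v\) to the new state and deliver the newly absorbed events in the same way. This at least halves \(U'\). Finally, corrupt the at most \(6S\) labels that remain.

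There are at most \(1+\log(1+\xi_r/(6S))\) halvings in slot \(r\). By concavity, the number of corrupted labels outside \(J\) is at most
\[
\begin{aligned}
  \sum_{r=1}^R6S\left(2+\log\!\left(1+\frac{\xi_r}{6S}\right)\right)
  &\le6RS\bigl(2+\log(1+n/f)\bigr)\\
  &\le18RS\log(n/f).
\end{aligned}
\]
The last step uses \(4(1+x)\le x^3\) for \(x\ge3\). If the claimed inequality fails, at most \(f\) labels are corrupted in total.

The corrupted set and the state of \(v\) at the end of each slot depend only on the rules and initial state of \(v\). They do not depend on what the correct nodes send. Let the corrupted nodes follow the protocol except on their links into \(v\). Then \(v\) has the same final state in the executions \(\Ex^0\) and \(\Ex^*\) of Theorem~\ref{thm:lower}. Together with \(\Ex^1\), this contradicts coarse agreement.
\end{proof}

\begin{theorem}[Paced upper bound]
\label{thm:paced-upper}
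For every integer \(w\ge1\), approximate agreement with precision \(1/K\) can be solved in \(3\lceil\log K\rceil\lceil(3f+1)/w\rceil\) slots with one-bit broadcasts and \(O(w+\log(f+1)+\log K)\) bits per node.
\end{theorem}

\begin{proof}
Split the first \(3f+1\) nodes into \(\lceil(3f+1)/w\rceil\) blocks of size at most \(w\). To implement \Grade, each block broadcasts its input bits in its own slot. A receiver applies \FirstSpike to the current block, ignores other labels, and counts the admitted zeros and ones. A block member includes its own bit. The receiver returns \(b\) if it has counted at least \(2f+1\) copies of \(b\), and returns \(1/2\) otherwise.

A unanimous correct input is counted at least \(2f+1\) times. Any two sets of \(2f+1\) of these senders share a correct node, so zero and one cannot both be returned. Lemma~\ref{lem:fold} completes the proof.
\end{proof}

For \(n=O(f)\), fixed \(K\), and \(S\) at least a sufficiently large multiple of \(\log(f+1)\), the optimal number of slots is therefore \(\Theta(1+f/S)\).

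\subsection{Floods of linear size}

Steering may take exponentially many events. In the paced model, nearly the same bound holds when the flood is only a constant multiple of the traffic of an all-to-all round.

\begin{lemma}[Forging a slot]
\label{lem:forge}
Fix a slot and a state \(s\) of a deterministic receiver with \(S\) bits. Let each label in a set \(U\) have one pending event. There are a set \(B\subseteq U\) of size \(O(S\log n)\) and two sequences \(\alpha,\alpha'\) of at most \(24|U|\) of these events that lead from \(s\) to the same state. The sequence \(\alpha\) contains the event of each label in \(U\setminus B\) exactly once. The sequence \(\alpha'\) uses only labels in \(B\).
\end{lemma}

\begin{proof}
Put \(k=30S\). Write \(q\cdot A\) for the state reached from \(q\) by delivering the events of \(A\) in increasing label order. Call a pair \((P,W)\) of disjoint \(k\)-sets \emph{exchangeable} if, for every state \(q\), some \(k\)-set \(A\subseteq P\cup W\) has \(q\cdot A=q\cdot P\) and \(|A\cap W|\ge k/4\).

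Fix the union \(P\cup W\) and two states \(q,q'\). Consider the \(k\)-subsets of the union that lead from \(q\) to \(q'\). If one of them, taken as \(P\), violates the condition at \(q\), each of the others is obtained from it by replacing fewer than \(k/4\) labels. Their number is then at most \(\bigl(\sum_{i\le k/4}\binom ki\bigr)^2\le2^{1.63k}\). Since \(\binom{2k}k\ge4^k/(2k+1)\), a uniformly random pair fails to be exchangeable with probability at most
\[
  2^{2S}(2k+1)2^{-0.37k}=(60S+1)2^{-9.1S}<1/2.
\]

Suppose \(u\ge2k\) labels remain untreated. Among them, choose random disjoint \(k\)-sets \(P,W_1,\ldots,W_t\), where \(t=\lfloor u/k\rfloor-1\ge u/(3k)\). Some choice makes at least half of the pairs \((P,W_i)\) exchangeable. Add \(P\) to \(B\). For each exchangeable pair in turn, append the events of \(P\) to \(\alpha'\). Append to \(\alpha\) the events of the set \(A\) that matches \(P\) at the current common state.

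This pass adds at most \(u\) events to each sequence. At least \(tk/8\ge u/24\) labels outside \(P\) enter \(\alpha\), each exactly once. Mark these labels and \(P\) as treated, and repeat. After \(O(\log n)\) passes, fewer than \(2k\) labels remain. Add them to \(B\). The pass lengths sum to at most \(24|U|\).
\end{proof}

\begin{theorem}[Lower bound with bounded traffic]
\label{thm:bounded}
Suppose at most \(48n\) events reach each receiver in a slot. A protocol for coarse agreement with \(R\) slots and \(S\) bits at some node still satisfies \(RS=\Omega(f/\log n)\).
\end{theorem}

\begin{proof}
Construct \(\Ex^0\) and \(\Ex^*\) slot by slot. All nodes run the correct code, and only deliveries to the \(S\)-bit node \(v\) are altered. Suppose \(v\) starts a slot in the same state \(s\) in both executions.

Apply Lemma~\ref{lem:forge} at \(s\) to the events pending in \(\Ex^0\), obtaining \(\alpha_0,\alpha_0'\). Apply it at the resulting state to the events pending in \(\Ex^*\), obtaining \(\alpha_*,\alpha_*'\). Declare both label sets Byzantine in both executions. Deliver \(\alpha_0\alpha_*'\) in \(\Ex^0\) and \(\alpha_0'\alpha_*\) in \(\Ex^*\). Each sequence has at most \(48n\) events and contains every correct event of its execution exactly once. Both lead to the same state.

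The construction corrupts \(O(RS\log n)\) labels. If this number is at most \(f\), comparison with \(\Ex^1\) contradicts coarse agreement as before.
\end{proof}

\subsection{The optimal epoch count for one-spike communication}

We recall the uncalibrated timing model of~\cite{Ferdowsi2026}, without its admission records. In each epoch of length \(T\), a correct node broadcasts one spike. It chooses the emission time at the epoch boundary, within a central window of length \(L\). The adversary adds a delay in \([0,D]\) and a timestamp error of magnitude at most \(\eta\). Guards longer than \(D+\eta\) keep the spike in its epoch. In the nonsaturated regime, the decoding radius is \(\rho=(D/2+\eta)/L<1/2\).

Two conventions are needed to measure memory. Timestamps are readings of a nondecreasing local clock, and this clock and the epoch number are free. Simultaneous arrivals are processed in an order chosen by the adversary.

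\begin{corollary}[Epochs, memory, and decoding radius]
\label{cor:sif}
Assume \(D>0\), \(\eta\le D\), \(L\ge T/2\), and \(\rho<1/2\). Every deterministic one-spike protocol that achieves coarse agreement in \(H\) epochs with \(S\) bits at some node satisfies
\[
  HS>\frac{\rho f}{108\log(n/f)}.
\]
If \(n=O(f)\), \(K\) is fixed, and \(S\) is at least a sufficiently large multiple of \(\log(f+1)\), the optimal number of epochs for approximate agreement is \(\Theta(1+\rho f/S)\).
\end{corollary}

\begin{proof}
For the lower bound, use zero timestamp error. Delay each spike to the next multiple of \(D\), measured from the start of its epoch. The receiver then has at most \(HT/D\) arrival instants, each with at most one event per correct label. Treat these instants as slots, and include clock-driven transitions in the transitions between slots. The proof of Theorem~\ref{thm:paced} applies, since it does not depend on what any node emits. The assumptions give \(D/T\ge\rho/3\), which yields the inequality.

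For the upper bound, place \(M=\lceil1/(2\rho)\rceil\ge2\) equally spaced emission times across the window, including both endpoints. Their spacing \(L/(M-1)\) exceeds \(D+2\eta\), so their timestamp ranges are disjoint and ordered. Pair consecutive times to obtain \(\lfloor M/2\rfloor=\Theta(1/\rho)\) one-bit slots per epoch.

Run the protocol of Theorem~\ref{thm:paced-upper} with \(w=\Theta(S)\), and begin each call to \Grade at an epoch boundary. A sender uses one slot per call and knows its bit when the call begins. Its spikes in other epochs are ignored. Each of the constantly many calls takes \(O(1+\rho f/S)\) epochs.
\end{proof}

\section{Implementation implications and limitations}
\label{sec:discussion}

\subsection{What sender records provide}

Unforgeable labels protect a receiver only to the extent that it can remember them. With a constant fraction of faults and no timing reference, Theorem~\ref{thm:main} shows that no sketch, retransmission scheme, or remote store improves on per-sender records by more than a constant factor. Per-source hardware latches are one way to pay this cost.

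The upper bounds identify two savings. Spare nodes reduce the memory from order \(f\) to order \(f^2/n\), apart from logarithmic terms. Under the conditions of Corollary~\ref{cor:sif}, timing precision reduces it to order \(\rho f\) for a constant number of epochs, again down to a logarithmic term.

\subsection{Limitations}

The lower bounds are information-theoretic. They let faulty nodes send any payload, so they do not cover signatures or a computationally bounded adversary. The randomized bound assumes that the adversary sees the receiver's state. Against a static adversary and error \(\delta\), it gives only \(S\ge\min\{f^2/(12n),\log(1/(3\delta))\}\).

The asynchronous attack on a deterministic receiver may insert \(2^S-1\) steps after one correct event. We prove a bounded-traffic version only for paced executions. All attacks rely on adversarial delivery order. The paced upper and lower bounds differ by a factor of order \(\log(n/f)\) when \(n/f\) is unbounded.

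The protocols assume a correct initial state and are not self-stabilizing. In the asynchronous protocol, nodes keep answering requests and performing relay duties after they output. The constants are not optimized, and the expander constant is very large. The results describe scaling and do not size a particular device.

\section{Conclusion}
\label{sec:conclusion}

When faulty senders can flood and cryptography is unavailable, deterministic asynchronous approximate agreement costs \(\Theta(f^2/n+\log(f+1)+\log K)\) bits per node. The leading term has a task-independent cause. A receiver with at most \(f^2/(12n)\) bits has a state in which \(f\) faulty labels can cancel everything that the correct nodes say. Pacing lets a receiver spread the cost over time, and for a constant fraction of faults the product of slots and memory remains linear.

Two questions remain open. The first is whether the asynchronous lower bound survives when only polynomially many faulty events may separate consecutive correct events. The second is the exact paced tradeoff when \(n\) is much larger than \(f\).

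\end{document}
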